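\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}{\mathcal{D}_n}
\newcommand{\risk}{\E\|\hat m_n-m\|^2}

\title{Grafting onto Any Tree: Sharper Rates and Universal Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{7pt}
\maketitle

\begin{abstract}
A Grafted Forest attaches randomised median trees to the leaves of a shallow CART. We improve both terms of the known error bound for this method, and the new bias exponent is best possible. The bound holds for any rule that chooses the upper cuts, even though these cuts see the responses that are later averaged. The method is shown to be consistent for every feature distribution, under a moment condition slightly stronger than finite variance. When the features have a density, it suffices that the depth of the grafted trees tends to infinity, even with one point per leaf and no subsampling. Finally, on the full sample in $p\ge2$ dimensions, grafting can attain the minimax Lipschitz rate if and only if the CART step has $O(n^{1/(p+2)})$ leaves.
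\end{abstract}

\section{Introduction}

This paper strengthens the theory of the Grafted Forest of Waltz \cite{waltz}. We give a smaller error bound for the same algorithm, remove the assumptions on the features from its consistency guarantee, and determine how far the CART step can be grown before optimal rates are lost.

Random Forests \cite{breiman} average CART trees \cite{cart}, whose cuts are chosen greedily from the responses. Greedy cuts can overlook structure in the regression function \cite{bdl}. Consistency results for them typically assume an additive model \cite{sbv,kt} or a sufficient decrease of impurity \cite{chi}. With one feature and fixed node size, the bootstrap forest is inconsistent \cite{csw}. Throughout, consistency means that
\[
\risk=\E\big[(\hat m_n(X)-m(X))^2\big]\to0,\qquad m(x)=\E[Y\mid X=x].
\]

In a Grafted Forest, each tree uses $a_n$ of the $n$ observations. CART is run with minimum leaf size $\alpha_nq_n$. Median cuts along random features, the ``scions'', then continue down to leaf size $q_n$. For uniform features and Lipschitz $m$, the main theorem of \cite{waltz} states that
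\begin{equation}\label{old}
\risk\le C_1p^2\Big(1-\frac5{8p}\Big)^{\log_2\alpha_n}+C_2\frac{a_n}{nq_n}.
\end{equation}
Its proof treats the forest weights as independent of the noise, and the points in a CART leaf as a uniform sample. Neither property is available when CART is grown on the observations being averaged. We therefore do not rely on \eqref{old}. Controlling this dependence is the main difficulty below.

The closest other results concern forests with no CART step and uniform features. For median forests, Duroux and Scornet \cite{ds} obtain a squared bias that shrinks by $1-3/(4p)$ per level, and Klusowski \cite{klus} improves this to $(1-1/(2p))^2$. For midpoint cuts he also finds a variance factor $(\log n)^{-(p-1)/2}$, refining Biau \cite{biau}. Arnould, Boyer and Scornet \cite{abs} prove that factor for fully grown median forests, together with the weaker bias bound.

For cuts that depend on the responses, forcing quantile cuts to secure consistency goes back to Gordon and Olshen \cite{go}. General tools include counting partitions \cite{ln,nobel}, sample splitting \cite{wa,bl}, and concentration over all rectangles \cite{ww,bps}. The last of these needs at least of order $\log n$ points per leaf. Minimax rates are known when all cuts are randomised or constrained so as to keep the cells well shaped \cite{mgs,zjb,bps,bp}. Grafting puts no such constraint on its upper cuts.

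The contributions are as follows.
\begin{enumerate}
\item In \eqref{old}, the base $1-5/(8p)$ can be lowered to $(1-1/(2p))^2$, and no further. At the same time, the second term can be divided by $(\log\alpha_n)^{(p-1)/2}$ (Theorem 2). The upper cuts may be arbitrary, the leaves may hold one point, and the features need not be uniform.
\item If $\alpha_n\to\infty$, however slowly, the forest is consistent for all feature distributions exactly when $a_n/(nq_n)\to0$. For features with a density, the second condition can be dropped (Theorem 3).
\item Scions that cut the longest side attain the minimax rate on top of a CART with $O(n^{1/(p+2)})$ leaves. On top of a larger CART grown on the full sample, no grafted estimator does (Theorems 4 and 5).
\end{enumerate}

\textbf{Composition of the paper}: Section 2 gives the setting, the algorithms and the results. Section 3 lists what remains open. All proofs are in the Appendix. For experiments with the method we refer to \cite{waltz}.

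\section{Theoretical Results}

\subsection{Tools, Assumptions and Notation}

The dimension $p\ge2$ is fixed. The sample $\dn$ consists of $n$ independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$, and $\varepsilon=Y-m(X)$. We write $\mu$ for the law of $X$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\lambda$ for Lebesgue measure. Each feature $X^{(j)}$ has a continuous distribution; Remark 2 deals with ties. The following assumptions are used only where stated.

\textbf{Assumption 1}: \textit{$|m(x)-m(y)|\le L\sum_j|x^{(j)}-y^{(j)}|$.}\\
\textbf{Assumption 2}: \textit{$X$ has a density $f>0$ with $|\log f(x)-\log f(y)|\le\Lambda\sum_j|x^{(j)}-y^{(j)}|$.}\\
\textbf{Assumption 3}: \textit{$\E[\varepsilon^2\mid X]\le\sigma^2$.}

Assumption 1 is the Lipschitz condition used in the proofs of \cite{waltz}. The uniform case is $\Lambda=0$. Constants $C,c>0$ may change between lines. They depend only on $p$ and on the constants and moments in the assumptions being used.

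We use three standard inequalities.
\begin{enumerate}
\item[(T1)] \cite[Theorem 5.1]{bbl} Let $N(U)$ count how many of $a$ independent points with law $\mu$ fall in $U$. If a class of sets picks out at most $\Pi$ subsets of any $2a$ points, then with probability at least $1-2\delta$ all its members satisfy
\[
\big(\sqrt{a\mu(U)}-\sqrt{N(U)}\big)^2\le4\log(4\Pi/\delta).
\]
\item[(T2)] \cite[Theorem 6.10]{blm} If $\xi$ has independent coordinates in $[-T,T]$, and $\phi$ is convex and $\kappa$-Lipschitz in the Euclidean norm, then $\p(\phi(\xi)>\E\phi(\xi)+t)\le e^{-t^2/(8T^2\kappa^2)}$ for $t>0$.
\item[(T3)] \cite{hoeffding} The variance of a U-statistic of order $a$ in $n$ independent, identically distributed observations is at most $a/n$ times the variance of its kernel.
\end{enumerate}

\subsection{Random Forests}

A tree cuts nodes $A$ recursively into $A\cap\{x^{(j)}\le z\}$ and $A\cap\{x^{(j)}>z\}$. It is grown on a subsample, which we label $1,\dots,a_n$. Let $N(A)$ be the number of subsample points in $A$, let $\ell_j(A)$ be the $j$th side length, and let $A(x)$ be the leaf containing $x$. The tree predicts
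\[
\sum_iW_i(x)Y_i,\qquad W_i(x)=\frac{\one\{X_i\in A(x)\}}{N(A(x))}.
\]
As in \cite{waltz}, $\hat m_n$ is the infinite forest, that is, the expectation of this prediction given $\dn$.

\subsubsection{Tree algorithms}

Let $q_n\ge1$ be an integer, let $\alpha_n\ge1$, and suppose that $b_n:=\alpha_nq_n\le a_n\le n$.

A \emph{stock} is a tree whose leaves each hold at least $b_n$ subsample points, and whose thresholds are sample values in the node or midpoints of consecutive ones. It may be any measurable function of the subsample, responses included, and of independent randomness. The main example is CART with minimum leaf size $b_n$. Over $\nu$ randomly chosen features, it selects the midpoint cut of $A$ into $A_L,A_R$ that maximises
\[
L_n=\frac{N(A_L)N(A_R)}{N(A)^2}\big(\bar Y_{A_L}-\bar Y_{A_R}\big)^2,
\]
where $\bar Y_A$ is the mean response in $A$.

\textbf{Algorithm (C)}: Grafted Trees \cite{waltz}, with a general stock:
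\begin{enumerate}
\item Subsample $a_n$ observations without replacement.
\item Grow a stock.
\item While some leaf holds at least $2q_n$ points, cut it at the sample median of an independent, uniformly chosen feature.
\end{enumerate}
A median cut divides $s$ points into $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$. The final leaves thus hold between $q_n$ and $2q_n-1$ points.

\textbf{Algorithm (C*)}: Generalized Grafting \cite{waltz}. Step 3 is replaced by fitting, on each leaf of the stock, any estimator that uses only that leaf and the observations in it.

\textbf{Algorithm (D)}: Longest-side scions. This is the case of (C*) in which step 3 cuts the longest side of the node at its sample median, taking the first such side in a tie. The rule is familiar from $k$-d trees \cite{ddg}.

\subsection{Grafting, theoretical results}

We begin with a bias-variance decomposition that accounts for the dependence of the stock on the noise. Let $w_i(x)$ be the average of $W_i(x)$ over the scions, with the subsample and the stock held fixed. Put
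\[
B_n=\E\Big\|\sum_iw_i\,m(X_i)-m\Big\|^2,\qquad V_n=\E\sum_iw_i(X)^2\le\frac1{q_n}.
\]

\textbf{Theorem 1}: \textit{Suppose that Assumption 3 holds and $\E|\varepsilon|^r<\infty$ for some $r>2$. For every stock and every $\mu$, Algorithms (C) and (D) satisfy}
\[
\risk\le C\Big(B_n+\frac{a_n}nV_n+\frac{\log^2(eb_n)}{b_n^{1-2/r}}\Big).
\]

The last term is the cost of reusing the responses. It involves only the leaf size of the stock and has no factor $\log n$.

\subsubsection{Algorithm (C), rates}

Let $\gamma_p=-2\log_2(1-\frac1{2p})$, which lies in $(0,1)$.

\textbf{Theorem 2}: Error of Algorithm (C). \textit{Under Assumptions 1--3, the following hold for every stock and all $a_n,q_n,\alpha_n$.}

\textit{(a) If $\E|\varepsilon|^r<\infty$ for some $r>2/(1-\gamma_p)$, then}
\begin{equation}\label{new}
\risk\le C\Big(1-\frac1{2p}\Big)^{2\log_2\alpha_n}+C\,\frac{a_n}{nq_n\,(\log(e\alpha_n))^{(p-1)/2}}.
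\end{equation}
\textit{(b) With no further moment, if $q_n\ge\log a_n$, then}
\[
\risk\le C\Big(1-\frac1{2p}\Big)^{2\log_2\alpha_n}+C\frac{a_n}{nq_n}+C\frac{\log^p(ea_n)}{\sqrt{b_n}}.
\]

In (a), $r=12$ suffices in every dimension and $r=4$ suffices for $p\ge4$. The first term is $C\alpha_n^{-\gamma_p}$. Since $(1-\frac1{2p})^2\le1-\frac7{8p}$, it is polynomially smaller than the first term of \eqref{old}. For $p=2$, the exponent rises from $0.54$ to $0.83$.

For $a_n=n$ and a given CART leaf size $b_n\to\infty$, optimising \eqref{new} over $q_n$ gives
\[
\risk\le C\big(b_n(\log b_n)^{(p-1)/2}\big)^{-\gamma_p/(1+\gamma_p)}.
\]
The case $b_n=n$ is the plain median forest, where this already improves the rate $n^{-\gamma_p/(1+\gamma_p)}$ of \cite{klus}. If $b_n$ grows polynomially, part (b) gives the rate $b_n^{-\gamma_p/(1+\gamma_p)}$ with only a finite variance.

\textbf{Remark 1}: \textit{The exponent $\gamma_p$ in \eqref{new} cannot be increased, even for the CART stock and uniform features.}

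\subsubsection{Algorithm (C), universal consistency}

The next result uses none of Assumptions 1--3.

\textbf{Theorem 3}: Consistency of Algorithm (C). \textit{Suppose that $\E[Y^2\log(e+|Y|)]<\infty$, or that $\E Y^2<\infty$ and $q_n\ge\log a_n$.}

\textit{(a) If $\alpha_n\to\infty$ and $a_n/(nq_n)\to0$, the forest is consistent for every stock and every $\mu$.}

\textit{(b) If $\alpha_n\to\infty$ and $\mu$ has a density, the forest is consistent for every stock and all $a_n,q_n$.}

\textit{(c) Neither condition in (a) can be removed. If $a_n/(nq_n)\not\to0$, there is a distribution with $Y\in\{0,1\}$ for which every stock gives an inconsistent forest. If $\alpha_n\not\to\infty$, some stock gives an inconsistent forest for uniform $X$ and $Y=X^{(2)}$.}

Part (b) includes $a_n=n$ and $q_n=1$, where the forest interpolates the data. It also includes $a_n=\lceil n/1.3\rceil$ and $q_n=10$, a choice used in the experiments of \cite{waltz}, for which \eqref{old} does not tend to zero.

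\textbf{Remark 2}: \textit{Part (a) extends to features with atoms if ties are broken by independent uniform variables, attached to each feature of each point, including the query point. Using $M$ trees instead of infinitely many adds $O(1/M)$ to the error in Theorems 2 and 3.}

\subsubsection{Algorithm (C*), optimal rates}

A change of scion brings the minimax rate $n^{-2/(p+2)}$ within reach.

\textbf{Theorem 4}: \textit{Under Assumptions 1--3, with $\E|\varepsilon|^r<\infty$ for some $r>2$, Algorithm (D) satisfies, for every stock,}
\[
\risk\le C\Big(\Big(\frac{q_n}{a_n}\Big)^{2/p}+\alpha_n^{-2/(p-1)}+\frac{a_n}{nq_n}+\frac{\log^2(eb_n)}{b_n^{1-2/r}}\Big).
\]

The second term comes from stocks that cut the cube into thin slabs. CART does this for some Lipschitz functions, and then no scion can recover the loss.

To state this precisely, let $X$ be uniform and let $\varepsilon\sim N(0,1)$ be independent of $X$. Take $a_n=n$. Let the stock be CART with $\nu=p$, grown until no cut leaves $b_n$ points on both sides, with ties resolved by smallest feature and then smallest threshold. Define
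\[
R_n=\inf_{\text{scions}}\ \sup_m\ \risk .
\]
The infimum runs over all estimators allowed in (C*), which may depend on $n$ and $b_n$. The supremum runs over all $m$ satisfying Assumption 1 with $L=1$.

\textbf{Theorem 5}: \textit{For all large $n$ and all $1\le b_n\le n$,}
\[
c\Big(n^{-\frac2{p+2}}+\max\{b_n,n^{2/3}\log n\}^{-\frac2{p+1}}\Big)\le R_n\le C\Big(n^{-\frac2{p+2}}+b_n^{-\frac2{p+1}}\Big),
\]
\textit{and Algorithm (D) attains the upper bound. In particular, $R_n=O(n^{-2/(p+2)})$ if and only if $n/b_n=O(n^{1/(p+2)})$.}

The CART step has of order $n/b_n$ leaves, so the theorem says exactly how shallow it has to be. The two bounds match whenever $b_n\ge n^{2/3}\log n$.

\section{Conclusion and future work}

Median scions of diverging depth make any stock consistent under the conditions of Theorem 3, with no sample splitting. With longest-side scions, grafting is minimax optimal up to a sharp threshold on the size of the CART step.

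Several points remain open. Our constants depend on $p$, whereas \eqref{old} is stated with explicit dependence on $p$, and we do not treat growing dimension. For $q_n<\log a_n$ we need more than two moments, and we do not know whether this is necessary for CART. The necessity of $\alpha_n\to\infty$ is proved with a stock other than CART. Lastly, the lower bound in Theorem 5 does not cover subsampling or $\nu<p$.

\appendix
\section*{Appendix}

We drop the index $n$ from $a,b,q,\alpha$. For a variable $\zeta=\zeta(X,Y)$, put
\[
S[\zeta](x)=\sum_{i\le a}w_i(x)\zeta_i,\qquad F[\zeta]=\E\big[S[\zeta]\mid\dn\big].
\]
The trees are always those grown from the actual responses. Hence $F$ is linear in $\zeta$, and $\hat m_n=F[Y]$. For each $x$, $F[\zeta](x)$ is a U-statistic whose kernel is the mean of $S[\zeta](x)$ given the unordered subsample. By (T3),
\begin{equation}\label{ustat}
\E\|F[\zeta]\|^2\le\|\E S[\zeta]\|^2+\frac an\E\|S[\zeta]\|^2.
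\end{equation}
The \emph{load} of a node is $u(A)=a\mu(A)/N(A)$. The constants in Lemmas 1--7 depend only on $p$, unless indicated.

\subsection*{Bounds that hold for all trees}

We count partitions in the manner of Lugosi and Nobel \cite{ln}, describing a tree by its leaf sizes.

\textbf{Lemma 1}: \textit{Trees with at most $K$ leaves partition $s$ given points in at most $(4pe(1+s/K))^K$ ways. Given the subsample features, the set $\mathcal T$ of possible stocks satisfies $1+\log|\mathcal T|\le C(a/b)\log(eb)$.}

\textit{Proof.} A tree with $i$ cuts has at most $4^i$ shapes, $p^i$ choices of features, and $\binom{s+i}i$ vectors of leaf counts. These determine the count of every node and hence, working down from the root, the points in every node. Summing over $i<K$ gives at most $(4p)^K\binom{s+K}K\le(4pe(1+s/K))^K$. For stocks take $K=\lfloor a/b\rfloor$, so that $a/K\le2b$. Each threshold then has at most two possible values, which costs a factor $2^K$. $\square$

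\textbf{Lemma 2}: \textit{Let $\Omega$ be the event that, for all $1\le v\le a$ and every union $U$ of $v$ disjoint nodes of any one tree,}
\[
\big(\sqrt{a\mu(U)}-\sqrt{N(U)}\big)^2\le C_0\,v\log(ea/v).
\]
\textit{For a suitable $C_0$, we have $\p(\Omega^c\mid X_i,Y_i)\le2a^{-9}$ for each $i\le a$.}

\textit{Proof.} Keep only the cuts that have chosen nodes on both sides. They form a tree with $v$ leaves, each containing one chosen node. At most $2p$ further cuts per leaf isolate these nodes. So $U$ is a union of leaves of a tree with at most $K=(2p+1)v$ leaves.

By Lemma 1, such sets pick out at most $2^K(4pe(1+2a/K))^K\le e^{Cv\log(ea/v)}$ subsets of $2a$ points. Apply (T1) with $\delta=a^{-10}$, use $v\log(ea/v)\ge\log(ea)$, and take a union bound over $v$. This gives the unconditional bound.

Now apply that bound to the subsample with observation $i$ replaced by an independent copy. The resulting event is independent of $(X_i,Y_i)$. The replacement changes $\sqrt{N(U)}$ by at most $1$, which is absorbed by enlarging $C_0$. $\square$

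\textbf{Lemma 3}: \textit{On $\Omega$, let $\mathcal A$ be any family of disjoint nodes of one tree with $1\le s\le N(A)\le2s$. Then, with $C_*=16C_0$ and any $\delta>0$,}
\begin{align}
\frac1a\sum_{A\in\mathcal A}N(A)\one\{|\sqrt{u(A)}-1|>\delta\}&\le4es\,e^{-\delta^2s/C_0},\label{tail}\\
\frac1a\sum_{A\in\mathcal A}N(A)e^{u(A)/C_*}&\le C.\label{expo}
\end{align}
\textit{If $s\ge\log a$, then $u(A)\le C$ for all $A\in\mathcal A$.}

\textit{Proof.} Suppose that $v\ge1$ of the nodes have $\sqrt u>1+\delta$, and let $U$ be their union. Then
\[
\delta^2vs\le\delta^2N(U)\le\big(\sqrt{a\mu(U)}-\sqrt{N(U)}\big)^2\le C_0v\log(ea/v),
\]
so $v\le ea\,e^{-\delta^2s/C_0}$. The nodes with $\sqrt u<1-\delta$ are counted in the same way, which proves \eqref{tail}.

For $t\ge4$, $u>t$ implies $\sqrt u-1>\sqrt t/2$. The fraction of points in such nodes is thus at most $4es\,e^{-ts/(4C_0)}\le Ce^{-t/(8C_0)}$. Integrating in $t$ gives \eqref{expo}. The last claim is the case $v=1$ in the definition of $\Omega$. $\square$

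The next lemma replaces the first condition of Stone's theorem \cite{stone}.

\textbf{Lemma 4}: \textit{For $0<\delta\le1$,}
\[
\E\|F[\zeta]\|^2\le\E\sum_iw_i(X)\zeta_i^2\le C\delta+C\,\E\big[\zeta^2\log(e+\zeta^2/\delta)\big].
\]
\textit{If $q\ge\log a$, the right side may be replaced by $C\E\zeta^2$.}

\textit{Proof.} The first inequality is Jensen's. For a single tree,
\[
\int\sum_iW_i\zeta_i^2\,d\mu=\frac1a\sum_iu(A(X_i))\zeta_i^2.
\]
Since $u\le a$, the event $\Omega^c$ contributes at most $\sum_i\E[\zeta_i^2\one_{\Omega^c}]\le2a^{-8}\E\zeta^2$, by Lemma 2. On $\Omega$, use Young's inequality $yz\le\delta e^y+z\log(e+z/\delta)$ with $y=u/C_*$ and $z=\zeta_i^2$, and apply \eqref{expo} to the leaves. If $q\ge\log a$, use $u\le C$ instead. $\square$

\textbf{Lemma 5}: \textit{If $\xi=\xi(X,Y)$ satisfies $|\xi|\le T$, $\E[\xi\mid X]=0$ and $\E[\xi^2\mid X]\le\sigma^2$, then}
\[
\E\|F[\xi]\|^2\le C\sigma^2\frac anV_n+C\Delta,\qquad\Delta=\frac{T^2\log^2(eb)}b.
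\]

\textit{Proof.} Let $\bar u=2C_*\log(eb)$. Let $w_i'(x)$ be the average over scions of $W_i(x)\one\{u(A(x))\le\bar u\}$, and put $S'=\sum_iw_i'\xi_i$. On $\Omega$, by \eqref{expo}, the leaves with load above $\bar u$ have total mass
\[
\frac1a\sum_AN(A)u(A)\one\{u(A)>\bar u\}\le Ce^{-\bar u/(2C_*)}\le C/b.
\]
As $\p(\Omega^c)\le2/b$, we get $\E\|S[\xi]-S'\|^2\le CT^2/b$. By \eqref{ustat}, it remains to bound $\E\|S'\|^2$ and $\|\E S'\|^2$.

Condition on the subsample features. The $\xi_i$ are then independent and centred. Each fixed stock $\tau\in\mathcal T$ has nonrandom weights $w'_{i,\tau}\le w_{i,\tau}$ and defines a linear map $\Psi_\tau y=\sum_iw'_{i,\tau}y_i$. We have $S'=\Psi_{\hat\tau}\xi$, where $\hat\tau$ is the selected stock. By Jensen's inequality,
\[
\|\Psi_\tau y\|^2\le\sum_iy_i^2\int w'_{i,\tau}\,d\mu\le\frac{\bar u}a\sum_iy_i^2.
\]
For any convex $\sqrt{\bar u/a}$-Lipschitz functions $\phi_\tau$, (T2), a union bound and Lemma 1 give
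\begin{equation}\label{max}
\E\max_{\tau\in\mathcal T}\big(\phi_\tau(\xi)-\E\phi_\tau(\xi)\big)_+^2\le\frac{8T^2\bar u}a(1+\log|\mathcal T|)\le C\Delta,
\end{equation}
with all expectations conditional on the features.

First take $\phi_\tau(y)=\|\Psi_\tau y\|$. Its squared conditional mean is at most $\sigma^2\int\sum_iw_{i,\tau}^2\,d\mu$. Evaluating at $\hat\tau$ and removing the conditioning gives $\E\|S'\|^2\le2\sigma^2V_n+C\Delta$.

Next take $\phi_\tau(y)=\langle g,\Psi_\tau y\rangle$ for a deterministic $g$ with $\|g\|=1$. Its conditional mean is zero, so $\E\langle g,S'\rangle\le\sqrt{C\Delta}$. The supremum over $g$ gives $\|\E S'\|^2\le C\Delta$. $\square$

\subsection*{Geometry of the scions}

\textbf{Normalisation.} Let $k=\lfloor\log_2\alpha\rfloor$. Regard all scion cuts of nodes with at least $2^{k+1}q$ points as part of the stock. This leaves $\hat m_n$ unchanged and gives a valid stock for the parameter $2^k$. In proving the upper bounds of Theorems 2--4, we may therefore assume that $\alpha=2^k$ and that each stock leaf holds between $b$ and $2b$ points. The quantities $w_i,B_n,V_n$ then refer to this stock.

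Let $A_0(x)\supset\dots\supset A_k(x)$ be the stock leaf of $x$ and the next $k$ nodes containing $x$. By induction,
\[
2^{k-l}q\le N(A_l(x))\le2^{k-l+1}q.
\]
The leaf $A(x)$ is either $A_k(x)$ or one of its daughters. Almost surely, all nodes have positive volume.

Call a node at depth $l$ \emph{regular} if $|\sqrt u-1|\le2^{-1-(k-l)/4}$. Let $D(x)$ be the least $d\in\{0,\dots,k+1\}$ such that $A_0(x),\dots,A_{k-d}(x)$ are all regular. The condition is empty for $d=k+1$. Where it is defined, put $\pi_l(x)=\mu(A_l(x))/\mu(A_{l-1}(x))$.

\textbf{Lemma 6}: \textit{For every choice of the features cut by the scions:}

\textit{(i) $|\log(2\pi_l(x))|\le C2^{-(k-l)/4}$ for $1\le l\le k-D(x)$.}

\textit{(ii) $\prod_{l\in J}\pi_l(x)\le C2^{D(x)-|J|}$ for all $J\subseteq\{1,\dots,k\}$.}

\textit{(iii) On $\Omega$, for each $t>0$, both $\int2^{tD}d\mu$ and $\frac1a\sum_i2^{tD(X_i)}$ are at most a constant $C(p,t)$.}

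\textit{Proof.} We have
\[
2\pi_l=\frac{u(A_l)}{u(A_{l-1})}\cdot\frac{2N(A_l)}{N(A_{l-1})}.
\]
The second factor is within $1/N(A_{l-1})\le2^{-(k-l+1)}$ of $1$. Regularity controls the first factor, which gives (i). The errors in (i) are summable, and the at most $D$ remaining factors are at most $1$. This gives (ii).

If $D(x)=d+1$, then $A_{k-d}(x)$ is irregular. By \eqref{tail}, the fraction of points in irregular nodes at that depth is at most
\[
4e\,2^dq\exp\big(-2^{d/2}q/(4C_0)\big)\le C\exp(-c2^{d/2}).
\]
The $\mu$-mass of these nodes is $\frac1a\sum N(A)u(A)$. By Cauchy--Schwarz and \eqref{expo}, it obeys a bound of the same form. Summing against $2^{t(d+1)}$ gives (iii). $\square$

In Algorithm (C), $w_i(x)$ depends only on the law of the cuts along the path of $x$. We may therefore compute it by drawing one uniform word $\omega\in\{1,\dots,p\}^{k+1}$ and using feature $\omega_l$ for every cut of a node at depth $l-1$. Then $w_i=\E_\omega W_i^\omega$. Let $K_j$ count the letters $j$ among $\omega_1,\dots,\omega_k$.

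The next lemma adapts the overlap calculation of \cite{biau,klus} for midpoint cuts. This is possible because Lemma 6 holds for each word separately.

\textbf{Lemma 7}: \textit{Let $\tilde\mu$ spread the mass $\mu(A_0)$ uniformly over each stock leaf $A_0$. For each $\omega$, let $G_\omega$ be a union of depth-$k$ nodes on which}
\begin{equation}\label{side}
\frac{\ell_j(A_k)}{\ell_j(A_0)}\le\kappa\prod_{l\le k:\ \omega_l=j}\pi_l\qquad\text{for all }j.
\end{equation}
\textit{Then, on $\Omega$,}
\[
\int\sum_i\big(\E_\omega[W_i^\omega\one_{G_\omega}]\big)^2d\tilde\mu\le\frac{C\kappa^p}{q(1+k)^{(p-1)/2}}.
\]

\textit{Proof.} Let $\omega'$ be an independent word, and mark its quantities with primes. Since $W_i^\omega(x)\le q^{-1}\one\{x\in A_k(X_i)\}$, the left side is at most
\[
q^{-2}\,\E_{\omega,\omega'}\sum_{i:\ X_i\in G_\omega\cap G_{\omega'}}\tilde\mu\big(A_k(X_i)\cap A_k'(X_i)\big).
\]
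Each side of the intersection is at most the shorter of the two corresponding sides. Also $\sum_j\max(K_j,K_j')=k+|K-K'|_1/2$ and $\mu(A_0)\le2^{k+1}q\,u(A_0)/a$. By \eqref{side} and Lemma 6(ii), the $i$th summand is at most
\[
C\kappa^p\,\frac qa\,u(A_0(X_i))\,2^{pD(X_i)+pD'(X_i)}\,2^{-|K-K'|_1/2}.
\]
For fixed $\omega,\omega'$, H\"older's inequality, \eqref{expo} and Lemma 6(iii) bound the sum over $i$ by $C\kappa^pq\,2^{-|K-K'|_1/2}$. Finally, Stirling's formula for the multinomial distribution gives
\[
\E2^{-|K-K'|_1/2}\le\max_y\p(K=y)\sum_{z\in\mathbb Z^p}2^{-|z|_1/2}\le C(1+k)^{-(p-1)/2}.\qquad\square
\]

\subsection*{Proofs}

\textbf{Theorem 1}: For $T\ge1$, put $\varepsilon'=\varepsilon\one\{|\varepsilon|>T\}$, $\zeta=\varepsilon'-\E[\varepsilon'\mid X]$ and $\xi=\varepsilon-\zeta$. Then $|\xi|\le2T$, $\E[\xi\mid X]=0$ and $\E[\xi^2\mid X]\le\sigma^2$. Since $\hat m_n=F[m]+F[\xi]+F[\zeta]$, Jensen's inequality and Lemma 5 give
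\begin{equation}\label{dec}
\risk\le C\Big(B_n+\frac anV_n+\frac{T^2\log^2(eb)}b+\E\|F[\zeta]\|^2\Big).
\end{equation}
Take $T=b^{1/r}$. The function $\psi(y)=y^2\log(e+by^2)$ is even and convex, with $\psi(2y)\le12\psi(y)$. Hence $\E\psi(\zeta)\le C\E\psi(\varepsilon')$. For $|y|>T$,
\[
\log(e+by^2)\le2\log(eb)+2\log(|y|/T)\le C\log(eb)(|y|/T)^{r-2}.
\]
Lemma 4 with $\delta=1/b$ now gives $\E\|F[\zeta]\|^2\le C/b+C\log(eb)T^{2-r}$. Since $T^{2-r}=T^2/b=b^{2/r-1}$, the theorem follows. $\square$

\textbf{Theorem 2}: Normalise as above.

(1) \emph{Side lengths.} Let $A'$ be a daughter of $A$ under a cut along feature $j$. The affine map that stretches $A'$ onto $A$ moves only coordinate $j$, and by at most $\ell_j(A)-\ell_j(A')$. Comparing the averages of $f$ over the two nodes through this map gives
\begin{equation}\label{stretch}
\Big|\log\frac{\ell_j(A')}{\ell_j(A)}-\log\frac{\mu(A')}{\mu(A)}\Big|\le\Lambda\big(\ell_j(A)-\ell_j(A')\big).
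\end{equation}
The right side telescopes along a path. So \eqref{side} holds everywhere with $\kappa=e^\Lambda$.

(2) \emph{Bias.} By Assumption 1, $|S[m](x)-m(x)|\le L\sum_j\E_\omega\ell_j(A_k(x))$. On $\Omega$, Minkowski's inequality, \eqref{side} and Lemma 6 give
\[
\|\E_\omega\ell_j(A_k)\|\le C\,\E_\omega\big[2^{-K_j}\|2^D\|\big]\le C\,\E_\omega2^{-K_j}=C\Big(1-\frac1{2p}\Big)^k.
\]
The event $\Omega^c$ contributes at most $Ca^{-9}\le C\alpha^{-9}$ to $B_n$. Thus $B_n\le C\alpha^{-\gamma_p}$.

(3) \emph{Variance.} The density is bounded above and below, so $\mu\le C\tilde\mu$. Use Lemma 7 on $\Omega$, and $\sum_iw_i^2\le1/q$ on $\Omega^c$. This gives $V_n\le Cq^{-1}(1+k)^{-(p-1)/2}$.

(4) \emph{Part (a).} As $1-2/r>\gamma_p$ and $b\ge\alpha$, the last term of Theorem 1 is at most $C\alpha^{-\gamma_p}$. This proves \eqref{new}.

(5) \emph{Part (b).} We return to \eqref{dec}, which needs only Assumption 3. Put $Z=|\varepsilon'|$. Then $\E[Z\mid X]\le\sigma^2/T$, and so $|F[\zeta]|\le F[Z]+\sigma^2/T$.

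We use a volume argument like that for potential nearest neighbours \cite{lj}. On $\Omega$, every leaf has load at most $C$ and hence volume at most $Cq/a$. Therefore $w_i(x)\le q^{-1}\one\{X_i\in H_x\}$, where
\[
H_x=\Big\{y:\prod_j|y^{(j)}-x^{(j)}|\le Cq/a\Big\}.
\]
A product of $p$ independent uniform variables is at most $t\le1$ with probability $t\sum_{i<p}\log^i(1/t)/i!$. So $\mu(H_x)\le C(q/a)\log^{p-1}(ea)$, and
\[
\E\big[S[Z](x)\one_\Omega\big]\le\frac aq\E[Z\one\{X\in H_x\}]\le\eta:=\frac{C\log^{p-1}(ea)}T.
\]
Expanding the square, and using independence for the cross terms, gives
\[
\E\big[S[Z](x)^2\one_\Omega\big]\le\eta^2+\frac1q\E\sum_iw_i(x)Z_i^2.
\]
The last term integrates to at most $C/q$ by Lemma 4. Also $\E[\|S[Z]\|^2\one_{\Omega^c}]\le2\sigma^2a^{-8}$ by Lemma 2. Now \eqref{ustat} gives $\E\|F[\zeta]\|^2\le C(\eta^2+a/(nq)+a^{-8})$. Insert this in \eqref{dec} and choose $T^2=\sqrt b\,\log^{p-2}(ea)$. $\square$

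\textbf{Remark 1}: We reduce to midpoint cuts, for which sharpness is due to \cite{klus}. Let $X$ be uniform and $Y=X^{(1)}$. Fix $\alpha=2^k$, and let $a=n=2^kq$ with $q\to\infty$. The stock is then trivial, and the second term of \eqref{new} vanishes in the limit.

Each tree prediction converges in probability to the centre of the dyadic interval of length $2^{-K_1}$ containing $x^{(1)}$. Its error tends to $\sum_{i\ge K_1}2^{-i-2}\chi_{i+1}(x^{(1)})$, where the $\chi_i$ are the orthonormal Rademacher functions. By bounded convergence, the error of the forest tends to
\[
\sum_{i\ge0}4^{-i-2}\p(K_1\le i)^2\ge\frac1{16}\sum_{i=0}^k\big(2^{-i}\p(K_1=i)\big)^2\ge\frac{(\E2^{-K_1})^2}{16(k+1)}=\frac{\alpha^{-\gamma_p}}{16(k+1)}.
\]
Letting $k\to\infty$ excludes any larger exponent. $\square$

\textbf{Theorem 3}: For (a) and (b), normalise. Then $k$, $b$ and $a$ all tend to infinity.

(1) \emph{The nodes shrink.} Fix $j$ and put $\bar\ell_l=\frac1a\sum_i\ell_j(A_l(X_i))$. Each daughter of a median cut holds at most $2/3$ of its parent's points. If the cut is along $j$, the daughters' $j$th sides add up to that of the parent. So $\bar\ell_l\le\frac23\bar\ell_{l-1}$ if $\omega_l=j$, and $\bar\ell_l=\bar\ell_{l-1}$ otherwise. On $\Omega$, Cauchy--Schwarz and \eqref{expo} give $\int\ell_j(A_l)\,d\mu\le C\bar\ell_l^{1/2}$. Hence
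\begin{equation}\label{diam}
\E\operatorname{diam}A_l(X)\le C\Big(1-\frac1{3p}\Big)^{l/2}+Ca^{-9},\qquad l\le k.
\end{equation}

(2) \emph{It suffices that $aV_n/n\to0$.} Fix $\delta\in(0,1]$. Put $Y_T=Y\one\{|Y|\le T\}$, $m_T(X)=\E[Y_T\mid X]$ and $\xi=Y_T-m_T(X)$. For a Lipschitz function $g$ with $|g|\le T$, write
\[
Y=g(X)+\xi+\zeta,\qquad\zeta=(Y-Y_T)+(m_T-g)(X).
\]
Choose $T$ large, and then $g$ close to $m_T$ in $L^2(\mu)$, so that $\E[\zeta^2\log(e+\zeta^2/\delta)]\le\delta$. This is possible by dominated convergence for the first part of $\zeta$ and by boundedness of the second. Under the alternative moment assumption we ask only that $\E\zeta^2\le\delta$.

In both cases $\|g-m\|^2\le\E\zeta^2\le\delta$, and $\E\|F[\zeta]\|^2\le C\delta$ by Lemma 4. By \eqref{diam}, $\E\|F[g]-g\|^2\to0$. If $aV_n/n\to0$, Lemma 5 gives $\E\|F[\xi]\|^2\to0$. Then $\limsup\risk\le C\delta$, with $C$ depending only on $p$, and $\delta$ is arbitrary. Since $V_n\le1/q$, part (a) follows.

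(3) \emph{If $\mu$ has a density $f$, then $V_n\to0$.} Fix an integer $h\ge1$ and condition on the first $k-h$ letters of $\omega$. That is, treat the nodes $R$ at depth $k-h$ as the stock leaves. By Jensen's inequality this can only increase $V_n$. Lemma 7 then applies with $h$ in place of $k$.

Let $\tilde f$ be the density of the corresponding $\tilde\mu$, and put $\eta=\int|f-\tilde f|\,d\lambda$. Let $f_0$ be continuous with modulus of continuity $\rho$. Treating nodes of diameter at most $t$ and above $t$ separately gives
\[
\eta\le2\int|f-f_0|\,d\lambda+\rho(t)+2\sum_{R:\ \operatorname{diam}R>t}\mu(R).
\]
By \eqref{diam}, and since continuous functions are dense in $L^1(\lambda)$, we get $\E\eta\to0$.

Let $G_\omega$ be the set of $x$ for which each of the $h+1$ nodes $A=A_{k-h}(x),\dots,A_k(x)$ has $\mu(A)>0$ and $|\log(\tilde\mu(A)/\mu(A))|\le1/h$. A node that fails this has $|\tilde\mu(A)-\mu(A)|\ge\mu(A)/(2h)$. So $\mu(G_\omega^c)\le2h(h+1)\eta$.

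On $G_\omega$, each of the last $h$ cuts multiplies the side being cut by $\tilde\mu(A_l)/\tilde\mu(A_{l-1})\le e^{2/h}\pi_l$. Thus \eqref{side} holds with $\kappa=e^2$. The integrand in Lemma 7 is at most $1$, so replacing $\tilde\mu$ by $\mu$ there costs at most $\eta$. Also $\sum_i(\E_\omega[W_i^\omega\one_{G_\omega^c}])^2\le\E_\omega\one_{G_\omega^c}$. Altogether,
\[
V_n\le Ch^{-(p-1)/2}+\big(2+4h(h+1)\big)\E\eta+\p(\Omega^c).
\]
Let $n\to\infty$ and then $h\to\infty$. With step (2), this proves (b).

(4) \emph{Necessity of $a/(nq)\to0$.} We use the one-dimensional obstruction of \cite{lj,csw}. Along a subsequence, $q\le Q$ and $a/n\ge1/Q$ for some integer $Q$. Let $X$ be uniform on the main diagonal, and let $Y$ be an independent fair coin in $\{0,1\}$. Put $s=32Q^2$.

With probability tending to $4^{-s}$, the query point has $s$ observations on each side along the diagonal, and the nearest $s$ on each side all have response $1$. Given such data, the number of these that are subsampled on one side is hypergeometric. Its mean is at least $32Q$, and its variance is at most its mean. By Chebyshev's inequality, both sides have at least $2Q$ subsampled points with probability at least $3/4$.

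The leaf of the query point meets the diagonal in an interval and holds fewer than $2Q$ points. On the event just described, it therefore contains only responses equal to $1$. Hence $\hat m_n(X)\ge3/4$, whereas $m=1/2$.

(5) \emph{Necessity of $\alpha\to\infty$.} Let the stock make median cuts along feature 1 for as long as it may. Along a subsequence with bounded $\alpha$, the scion depth is at most some $h$. With probability at least $p^{-h}$, the word uses only feature 1. The partition is then independent of the responses $X_i^{(2)}$, and the expected prediction is $1/2$. All predictions are nonnegative, so $\E\hat m_n(x)\ge p^{-h}/2$. The bias is thus at least $p^{-h}/4$ on the set $\{x^{(2)}\le p^{-h}/4\}$. $\square$

\textbf{Remark 2}: Order the pairs $(X^{(j)},Z^{(j)})$ lexicographically, where $Z^{(j)}$ is the tie-breaker. With $G_j$ the distribution function of $X^{(j)}$, put
\[
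U^{(j)}=(1-Z^{(j)})G_j(X^{(j)}-)+Z^{(j)}G_j(X^{(j)}).
\]
Each $U^{(j)}$ is uniform, lexicographic cuts are almost surely cuts in $U^{(j)}$, and $\E[Y\mid U]=m(X)$. The proof of Theorem 3(a) applies to $U$. It uses the thresholds only through the daughters' counts, and through there being at most two thresholds for each division of a node's sample along a given feature.

Averaging $M$ conditionally independent trees adds at most $M^{-1}\E\sum_iw_i(X)Y_i^2$ to the error. This is $O(1/M)$ by Lemma 4. $\square$

\textbf{Theorem 4}: Normalise, and fix $x$ with $D=D(x)\le k$. Put $l=k-D$. Let $h$ be the longest side of $A_l$, and let $J$ be the set of features cut between $A_0$ and $A_l$.

By Lemma 6(i) and \eqref{stretch}, each of these cuts keeps at least a fraction $c\in(0,1)$ of the side being cut. When a feature $j\in J$ was last cut, its side was the longest, and so had length at least $h$. Hence $\ell_j(A_l)\ge ch$ for all $j\in J$.

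Both $A_0$ and $A_l$ are regular, and $f$ is bounded above and below. If $|J|=p$, this gives $(ch)^p\le\lambda(A_l)\le C2^Dq/a$. If $|J|\le p-1$, it gives
\[
(ch)^{p-1}\le\prod_{j\in J}\frac{\ell_j(A_l)}{\ell_j(A_0)}=\frac{\lambda(A_l)}{\lambda(A_0)}\le\frac{C2^D}\alpha.
\]
In either case,
\[
\operatorname{diam}A(x)\le C2^{D(x)}\big((q/a)^{1/p}+\alpha^{-1/(p-1)}\big).
\]
This also holds, trivially, when $D=k+1$. Lemma 6(iii) and Lemma 2 now give $B_n\le C((q/a)^{2/p}+\alpha^{-2/(p-1)})$. Apply Theorem 1 with $V_n\le1/q$. $\square$

\textbf{Theorem 5}: For the upper bound, use Theorem 4 with $r=12$, $q=\lfloor\min\{b^{2/(p+1)},n^{2/(p+2)}\}\rfloor$ and $\alpha=b/q$. The lower bound $cn^{-2/(p+2)}$ holds for all estimators in this model \cite[Theorem 3.2]{gkkw}. It remains to show that
\[
R_n\ge c(n\rho)^{-2/(p+1)},\qquad\rho=\max\{b,n^{2/3}\log n\}/n.
\]
By Jensen's inequality we may assume that the scions are not randomised.

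(1) \emph{A family of functions.} As in \cite{bdl}, one part of the signal will distract CART from another. Let $h$ be the largest number with $1/h\in4\mathbb N$ and $n\rho h^{p+1}\le1$, so that $h\asymp(n\rho)^{-1/(p+1)}$. Divide $[1/4,3/4]^{p-1}$ into $Q=(2h)^{-(p-1)}$ cubes of side $h$. Let $\phi_v$ equal $\prod_{j\ge2}\sin(2\pi x^{(j)}/h)$ on cube $v$, and zero elsewhere. For independent uniform signs $\tau_v$, put
\[
m(x)=x^{(1)}+\frac h7\sum_{v\le Q}\tau_v\phi_v(x^{(2)},\dots,x^{(p)}).
\]
Every such $m$ satisfies Assumption 1 with $L=1$ and takes values in $[-1,2]$.

(2) \emph{Concentration.} Write $m_A$ for the average of $m$ over a rectangle $A$ of positive volume. For each sign vector there is an event $\mathcal E$, of probability at least $1-C/n$, on which all such rectangles satisfy
\begin{equation}\label{rect}
\big|\sqrt{N(A)}-\sqrt{n\lambda(A)}\big|\le C\sqrt{\log n},\qquad|\bar Y_A-m_A|\le C\sqrt{\frac{\log n}{N(A)}}\quad\text{if }N(A)\ge1.
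\end{equation}
To see this, apply (T1) to the sets $A\cap\{m>y\}$, for which $\Pi\le(2n+1)^{2p+1}$. This gives the first bound. Integrating over $y$ also gives
\[
\Big|\sum_{X_i\in A}(m(X_i)-m_A)\Big|\le C\big(\sqrt{N(A)\log n}+\log n\big).
\]
The left side is at most $3N(A)$ as well, so it is at most $C\sqrt{N(A)\log n}$. The noise averages are handled by a Gaussian union bound over the at most $(n+1)^{2p}$ subsets picked out by rectangles.

(3) \emph{CART cuts slabs.} Work on $\mathcal E$, and consider a node $A=I\times[0,1]^{p-1}$ of width $t=|I|\ge20\rho$. Then $nt^3\ge\log^3n$, so $N(A)\sim nt$ and $\sqrt{\log n/N(A)}=o(t)$. By \eqref{rect}, uniformly over such nodes and their cuts,
\[
\sqrt{L_n}=\frac{\sqrt{N(A_L)N(A_R)}}{N(A)}\,|m_{A_L}-m_{A_R}|+o(t).
\]
Every cut along feature 1 has $|m_{A_L}-m_{A_R}|=t/2$. The most balanced one therefore has $\sqrt{L_n}=(1/4+o(1))t$. One that leaves less than a tenth of the points on a side has $\sqrt{L_n}\le(3/20+o(1))t$.

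For a cut along another feature, $m_{A_L}-m_{A_R}=0$ if $p\ge3$, since a remaining sine factor integrates to zero. If $p=2$, the integral of $m-x^{(1)}$ over $x^{(2)}\in[0,z]$ is $O(h^2)$ and vanishes unless $z\in[1/4,3/4]$. The difference is then $O(h^2)=O(n^{-4/9})=o(t)$.

So the best cut is along feature 1. It leaves at least $N(A)/10\ge n\rho\ge b$ points on each side, and CART makes it. By induction, every $z\in[0,1]$ lies in an interval $I$ with $|I|<20\rho$ such that $I\times[0,1]^{p-1}$ is a node. The endpoints of $I$ are $0$, $1$, or midpoints of consecutive order statistics of feature 1.

(4) \emph{A slab holds too little information.} The position of the slab depends on responses outside it, so we apply Assouad's argument to all possible slabs at once. Fix $z$. Let $\mathcal G$ be generated by all the features and by the responses with $|X_i^{(1)}-z|\le20\rho$.

Given the features, there are at most $(n+1)^2$ candidate intervals $I\ni z$ as in step (3). Running CART and the scions from the root $I\times[0,1]^{p-1}$ gives a $\mathcal G$-measurable estimate $\hat m_I$. On $\mathcal E$, the estimator $\hat m_n$ agrees with one of these on the slice $\{x^{(1)}=z\}$.

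Estimate $\tau_v$ by the sign of the inner product of $\hat m_I-z$ with $\phi_v$ on this slice. Let $H_I$ count the wrong signs. Each wrong sign adds at least $(h/7)^2(h/2)^{p-1}$ to the squared error on the slice.

Given $\mathcal G$, the signs are independent, because the $\phi_v$ live on disjoint cubes. Put $e_v=\min_\pm\p(\tau_v=\pm1\mid\mathcal G)$. With $\Phi$ the standard normal distribution function, $\E e_v=\E\Phi(-s_v)$, where
\[
s_v^2=\frac{h^2}{49}\sum_{i:\ |X_i^{(1)}-z|\le20\rho}\phi_v(X_i)^2,\qquad\E s_v^2\le\frac{40}{49}n\rho h^{p+1}\le1.
\]
As $s\mapsto\Phi(-s)$ is convex and decreasing for $s\ge0$, we get $\E e_v\ge\Phi(-1)$.

Given $\mathcal G$, each $H_I$ is a sum of $Q$ independent Bernoulli variables with mean at least $\sum_ve_v$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
\[
\E\big[\one_{\mathcal E}\min_IH_I\big]\ge Q\Phi(-1)-\sqrt{Q\log(n+1)}-CQ/n\ge cQ,
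\]
since $Q$ grows polynomially in $n$. Integrating over $z$, the error averaged over the signs is at least $ch^{p+1}Q\ge c(n\rho)^{-2/(p+1)}$, as required.

The last statement of the theorem follows because $(p+1)/(p+2)>2/3$. $\square$

\end{document}
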